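# On the Simes inequality for scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Simes test when all statistics are divided by a common, independent, positive random variable. For normal statistics we prove the Simes inequality under every distribution of that variable in two settings. The first is one-sided testing with nonnegative correlations and level $\alpha\le 1/2$, where the Benjamini–Hochberg procedure also controls the false discovery rate. The second is two-sided testing when the absolute normal statistics are MTP$_2$. These mixtures need not be positively regression dependent. For normal mixtures with an arbitrary correlation matrix, the two-sided test has size at most $80\alpha$ in every dimension. In contrast, over scale mixtures of general symmetric MTP$_2$ distributions, with nonnegative critical values, the worst-case size is exactly $\alpha\{1+\log(1/\alpha)\}$.

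## 1. Introduction

Let $T_{1:n}\le\cdots\le T_{n:n}$ be the ordered values of test statistics $T_1,\dots,T_n$, large values being significant. Given constants $a_1\ge\cdots\ge a_n$, put

$$R=\max\{j:T_{n-j+1:n}\ge a_j\},\tag{1.1}$$

with $R=0$ if there is no such $j$. Suppose that

$$P\{T_i\ge a_j\}\le j\alpha/n,\qquad j=1,\dots,n,\tag{1.2}$$

for every $i$. The Simes inequality is the statement

$$P\{R\ge1\}\le\alpha.\tag{1.3}$$

Simes [18] proved it under independence. Following Sarkar and Chang [17], Sarkar [14] proved it for distributions that are multivariate totally positive of order two (MTP$_2$). More generally, it holds when $E\{\phi(T)\mid T_i=t\}$ is nondecreasing in $t$ for every $i$ and every nondecreasing $\phi$. This is positive dependence through stochastic ordering (PDS), in the terminology of Block et al. [3].

The Benjamini–Hochberg procedure [1] rejects the hypotheses with the $R$ largest statistics. Let $I_0$ index the true null hypotheses, and require (1.2) and the regression condition only for $i\in I_0$. Benjamini and Yekutieli [2] showed that the false discovery rate (FDR) is then at most $|I_0|\alpha/n$.

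This article concerns scale mixtures

$$T_i=X_i/Z,\qquad i=1,\dots,n,\tag{1.4}$$

where $Z>0$ is independent of $X=(X_1,\dots,X_n)$. For normal $X$, the model covers studentization by any independent estimate of scale. It also contains the multivariate $t$, Laplace, slash, contaminated normal and elliptical stable distributions. Indeed, every elliptical distribution that extends consistently to all dimensions, and has no atom at its center, has this form after centering and standardization (Kingman [12]).

Sarkar [14, Corollary 3.1] extended (1.3) to certain scale mixtures of MTP$_2$ distributions, but the proof was later found to be flawed. Sarkar [16] recorded the corollary as an open issue and gave direct proofs for multivariate $t$ distributions; see also Block et al. [4]. His argument uses an independence property special to a chi-distributed $Z$. The same paper leaves open whether the generalized Simes inequality of Sarkar [15] survives studentization. Benjamini and Yekutieli [2] treat mixtures through conditions that make $T$ positively regression dependent, and Bodnar and Dickhaus [5] give some necessary and some sufficient conditions for (1.3) in elliptical models.

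For a general $Z$, the vector $T$ need not be PDS, even if $X$ is bivariate normal with positive correlation (Example 3.1). Exact results outside PDS are scarce. They include those of Yekutieli [21] on pairwise comparisons and of Zhang [22] on two-sided normal tests.

In Section 2 we give a condition on $X$ alone that yields the Simes inequality, its generalization and FDR control for *every* $Z$, provided that $a_n\ge0$. The condition asks that the regression on an exceedance be increasing and also have slope at most one. In Section 3 we verify it for normal vectors with nonnegative correlations, for absolute-valued normal vectors that are MTP$_2$, and, at every order, for one-sided normal statistics with a common nonnegative correlation. This removes the assumption on $Z$ from the upper-tail inequalities in Theorem 3.1 of Sarkar [16].

Section 4 drops the assumptions on the correlations. Wei [20] recently bounded the size of the two-sided Simes test by $e\alpha$ for all normal vectors. We obtain a bound of order $\alpha$ for all their scale mixtures. Section 5 shows that neither result can be derived from symmetry and MTP$_2$ alone, by finding the exact worst-case size in that class.

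Throughout, $T$ is given by (1.4) and $a_1\ge\cdots\ge a_n\ge0$. For the usual critical values, nonnegativity is automatic in two-sided tests. In one-sided tests with a normal numerator it means $\alpha\le1/2$. We write $\bar\Phi$ for the standard normal survival function, and call a distribution symmetric if it is exchangeable.

## 2. Generalized Simes inequality for scale mixtures

For a nonempty set $S\subseteq\{1,\dots,n\}$, let $M_S=\min_{i\in S}X_i$ and $X^{-S}=(X_i)_{i\notin S}$.

**Condition 2.1** (at $S$).

(a) The function $b\mapsto P\{M_S\ge b\}$ is positive and log-concave on $[0,\infty)$.

(b) There is a process $\xi(b)=(\xi_i(b))_{i\notin S}$, $b\ge0$, such that $\xi(b)$ has the conditional distribution of $X^{-S}$ given $M_S\ge b$, and

$$0\le\xi_i(b')-\xi_i(b)\le b'-b\qquad\text{for }0\le b\le b',\ i\notin S.\tag{2.1}$$

The first inequality in (2.1) is a positive dependence requirement of the usual kind. The second is what allows $Z$ to be arbitrary.

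**Theorem 2.1.** *Let $Z$ be any positive random variable independent of $X$, and let $a_1\ge\cdots\ge a_n\ge0$.*

*(i) If Condition 2.1 holds at every $S$ of size $k$, then*

$$P\{R\ge k\}\le\sum_{|S|=k}\ \max_{k\le j\le n}\binom jk^{-1}P\Big\{\min_{i\in S}T_i\ge a_j\Big\}.$$

*(ii) If Condition 2.1 holds at $\{i\}$ for every $i\in I_0$, then*

$$\mathrm{FDR}\le\sum_{i\in I_0}\ \max_{1\le j\le n}j^{-1}P\{T_i\ge a_j\}.$$

The proof rests on two lemmas.

**Lemma 2.1.** *If $q$ is positive, nonincreasing and log-concave on $[0,\infty)$, and $c\ge c'\ge0$, then $q(c'z)/q(cz)$ is nondecreasing in $z>0$.*

*Proof.* The logarithm of the ratio is the increment of the nondecreasing convex function $-\log q$ over $[c'z,cz]$. Both the left endpoint and the length of this interval are nondecreasing in $z$. □

**Lemma 2.2.** *If Condition 2.1 holds at $S$ and $|S|=k$, then*

$$\sum_{j=k}^nP\{R=j\mid M_S\ge a_jZ\}\le1.\tag{2.2}$$

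*Proof.* We realize the terms of (2.2) as probabilities of disjoint events.

Let $q(b)=P\{M_S\ge b\}$. Given $M_S\ge a_jZ$, the distribution of $Z$ is proportional to $q(a_jz)P\{Z\in dz\}$. By Lemma 2.1, these distributions increase with $j$ in the likelihood ratio order, and hence stochastically. We can therefore construct variables

$$Z_k\le Z_{k+1}\le\cdots\le Z_n$$

with these distributions, independently of the process $\xi$. Put $B_j=a_jZ_j$. Then $(Z_j,\xi(B_j))$ has the conditional distribution of $(Z,X^{-S})$ given $M_S\ge a_jZ$.

For $l\ge j$, let

$$N_{j,l}=k+\#\{i\notin S:\xi_i(B_j)\ge a_lZ_j\}.$$

When $M_S\ge a_jZ$, all $k$ statistics indexed by $S$ are at least $a_l$ for every $l\ge j$. Thus the $j$th term of (2.2) is the probability of

$$E_j=\{N_{j,j}\ge j,\ \text{and }N_{j,l}<l\text{ for all }l>j\}.$$

The sequence $B_j$ need not be monotone. However, the two inequalities in (2.1) together give, for all $b,b'\ge0$,

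$$\xi_i(b)\ge b\quad\Longrightarrow\quad\xi_i(b')\ge\min(b,b').\tag{2.3}$$

Let $j<l$ and suppose that $E_l$ occurs. At least $l-k$ indices $i\notin S$ satisfy $\xi_i(B_l)\ge B_l$. By (2.3), each of them satisfies

$$\xi_i(B_j)\ge\min(a_lZ_l,\,a_jZ_j)\ge a_lZ_j,$$

since $Z_l\ge Z_j$ and $a_j\ge a_l\ge0$. Hence $N_{j,l}\ge l$, and $E_j$ does not occur. □

*Proof of Theorem 2.1.* On $\{R=j\}$, exactly $j$ statistics are at least $a_j$. This gives the identity of Sarkar [16, (2.6)],

$$I(R=j)=\binom jk^{-1}\sum_{|S|=k}I(M_S\ge a_jZ,\ R=j),\qquad j\ge k.$$

Take expectations, condition on $M_S\ge a_jZ$, and sum over $j$. Part (i) then follows from (2.2). Part (ii) follows in the same way from

$$\mathrm{FDR}=\sum_{i\in I_0}\sum_{j=1}^nj^{-1}P\{T_i\ge a_j\}\,P\{R=j\mid T_i\ge a_j\}.\qquad\square$$

## 3. Simes inequalities for scale mixtures of normal distributions

**Theorem 3.1.** *Let $X\sim N_n(\mu,\Sigma)$, where $\Sigma=(\rho_{il})$ is a correlation matrix. Let $Z$ be any positive random variable independent of $X$, and let $a_1\ge\cdots\ge a_n\ge0$.*

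*(i) Suppose that, for each $i\in I_0$, (1.2) holds and $\rho_{il}\ge0$ for all $l$. Then $\mathrm{FDR}\le|I_0|\alpha/n$. In particular, the Simes inequality holds for the $T_i$'s when all correlations are nonnegative.*

*(ii) Suppose that $\mu=0$, that $\Sigma$ is nonsingular, and that $D\Sigma^{-1}D$ has nonpositive off-diagonal entries for some diagonal matrix $D$ of signs. Then the Simes inequality holds for the $|T_i|$'s.*

*(iii) Suppose that $\mu=0$ and that all correlations equal $\rho\in[0,1)$. If $1\le k\le n$ and*

$$P\{\min(T_1,\dots,T_k)\ge a_j\}\le\alpha\binom jk\Big/\binom nk,\qquad j=k,\dots,n,$$

*then $P\{R\ge k\}\le\alpha$.*

The assumption on $\Sigma$ in (ii) is the condition of Karlin and Rinott [11] for the $|X_i|$'s to be MTP$_2$. Part (iii) is the generalized Simes inequality.

We first reduce Condition 2.1 at a single index to a statement about ordinary conditional distributions. Call a process *regular* if each of its coordinates has nondecreasing, 1-Lipschitz paths.

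**Lemma 3.1.** *Suppose that $P\{X_i\ge b\}$ is continuous, strictly decreasing and log-concave on $[0,\infty)$. Suppose also that there is a regular process $\eta(x)$, $x\ge0$, with $\eta(x)$ distributed as $X^{-\{i\}}$ given $X_i=x$. Then Condition 2.1 holds at $\{i\}$.*

*Proof.* Let $L(b)=-\log P\{X_i\ge b\}$, and let $V$ be a standard exponential variable independent of $\eta$. Define $x(b)$ by $L(x(b))=L(b)+V$. Then $x(b)$ is distributed as $X_i$ given $X_i\ge b$. It is nondecreasing in $b$, and $x(b)-b$ is nonincreasing because $L$ is convex. Take $\xi(b)=\eta(x(b))$. □

For absolute-valued normal vectors, MTP$_2$ provides a monotone coupling and linear regression provides a Lipschitz one. We need a single coupling with both properties.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1(ii), there is, for each $i$, a regular process $\eta(x)$, $x\ge0$, with $\eta(x)$ distributed as $(|X_l|)_{l\ne i}$ given $|X_i|=x$.*

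*Proof.* We may take $i=n$ and $D=I$. Then $J_{lm}=-(\Sigma^{-1})_{lm}\ge0$ for $l\ne m$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\rho_l:=\rho_{ln}\in[0,1]$.

Write $X^{-\{n\}}=Y+X_n\rho$, where $\rho=(\rho_l)_{l<n}$ and $Y$ is independent of $X_n$. Let $g$ be the density of $Y$. For $s\in\{-1,1\}^{n-1}$, let $sy$ denote the coordinatewise product, and define

$$p(x,y)=\sum_sg(sy-x\rho),\qquad v_l(x,y)=\frac{\rho_l}{p(x,y)}\sum_ss_l\,g(sy-x\rho).$$

On the orthant $O=(0,\infty)^{n-1}$, $p(x,\cdot)$ is the density of $(|X_l|)_{l<n}$ given $X_n=x$. Since $X$ and $-X$ have the same distribution, it is also the density given $|X_n|=x$. Direct differentiation yields

$$\partial_xp+\operatorname{div}_y(pv)=0.\tag{3.1}$$

The field $v$ is smooth, and $|v_l|\le1$. The equation $dy/dx=v(x,y)$ therefore has a global flow of diffeomorphisms $\Psi_x$, with $\Psi_0$ the identity. Since $v_l=0$ on $\{y_l=0\}$, this flow maps $O$ onto itself. By (3.1) and Liouville's formula, $p(x,\Psi_x(y))\det\nabla\Psi_x(y)$ does not depend on $x$. Hence, if $\eta(0)$ has density $p(0,\cdot)$ on $O$, then $\eta(x)=\Psi_x(\eta(0))$ has density $p(x,\cdot)$ on $O$.

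It remains to show that $v_l\ge0$ for $x\ge0$ and $y\in O$. As a function of $s$, $g(sy-x\rho)$ is proportional to

$$\exp\Big\{\sum_{m<m'<n}J_{mm'}y_my_{m'}s_ms_{m'}+\sum_{m<n}J_{mn}xy_ms_m\Big\}.$$

All coefficients in the exponent are nonnegative. Expand the exponential, multiply by $s_l$, and sum over $s$. Every monomial in the signs sums to either $0$ or $2^{n-1}$, so the result is nonnegative. This is the first inequality of Griffiths [7]. Thus $0\le\eta_l'(x)\le1$. □

*Proof of Theorem 3.1.* (i) For $i\in I_0$, the process

$$\eta_l(x)=X_l-\rho_{il}X_i+\rho_{il}x,\qquad l\ne i,$$

has the required conditional distributions. It is regular because $0\le\rho_{il}\le1$. Apply Lemma 3.1 and Theorem 2.1(ii). When $I_0$ contains every index, the FDR equals $P\{R\ge1\}$.

(ii) The function $2\bar\Phi$ is log-concave. Lemmas 3.1 and 3.2 therefore give Condition 2.1 for $(|X_1|,\dots,|X_n|)$ at every index. Apply Theorem 2.1(i) with $k=1$.

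(iii) Condition 2.1 is immediate if $\rho=0$. Otherwise write $X_i=W+e_i$, where $W\sim N(0,\rho)$ and the $e_i\sim N(0,1-\rho)$ are independent. Let $f$ be the density of $W$, and let $h(v)=P\{e_1\ge v\}^k$. Both functions are positive and log-concave. For $|S|=k$, so is their convolution $P\{M_S\ge b\}$.

Given $M_S\ge b$, the densities of $W$ and $b-W$ are proportional to

$$f(w)h(b-w)\qquad\text{and}\qquad f(b-v)h(v),$$

respectively. By log-concavity, both families increase with $b$ in the likelihood ratio order. Let $w_u(b)$ be the conditional $u$-quantile of $W$. Then $b-w_u(b)$ is the conditional $(1-u)$-quantile of $b-W$, so both $w_u(b)$ and $b-w_u(b)$ are nondecreasing in $b$.

With $U$ an independent uniform variable, $\xi_i(b)=w_U(b)+e_i$, $i\notin S$, satisfies Condition 2.1(b). Apply Theorem 2.1(i). □

**Remark 3.1.** Condition 2.1 passes to subvectors. Hence the procedures of Hochberg [8] and Hommel [10] control the familywise error rate strongly whenever the true null statistics are as in (i), with $\alpha\le1/2$, or as in (ii). No assumption is needed on the other statistics.

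The following example shows that Theorem 3.1 is not a consequence of PDS.

**Example 3.1.** Fix $b>0$ and let $c\to\infty$. Put $\delta=\bar\Phi(c)$ and $\omega=\delta/\bar\Phi(b)$, and let

$$P\{Z=b/c\}=\omega,\qquad P\{Z=1\}=1-\omega.\tag{3.2}$$

If $X_1\sim N(0,1)$, then

$$P\{T_1\ge c\}\sim2\delta,\qquad P\{T_1\ge c+1\}\sim\delta.\tag{3.3}$$

In the limit, the two values of $Z$ contribute equally to the first probability, and only $b/c$ contributes to the second.

Let $(X_1,X_2)$ be standard bivariate normal with correlation $\rho\in(0,1)$, and put $\theta=P\{X_2\ge\rho b/2\mid X_1\ge b\}<1$. Then

$$P\{T_2\ge\rho c/2\mid T_1\ge c\}\to\frac{1+\theta}2,\qquad P\{T_2\ge\rho c/2\mid T_1\ge c+1\}\to\theta.$$

Thus PDS fails for large $c$. It fails at positive thresholds, and even in the weaker form that conditions on $T_1\ge t$.

## 4. Normal scale mixtures with arbitrary correlations

**Theorem 4.1.** *Let $X\sim N_n(0,\Sigma)$ for any correlation matrix $\Sigma$, and let $Z$ be any positive random variable independent of $X$. If $P\{|T_1|\ge a_j\}\le j\alpha/n$ for all $j$, and $R$ is computed from the $|T_i|$'s, then*

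$$P\{R\ge1\}\le80\alpha.$$

Applying the bound of Wei [20] separately at each value of $Z$ loses a factor of order $\log(1/\alpha)$, as in the proof of Theorem 5.1(i) below. To remove that factor, we combine his convex smoothing of exceedance counts with the argument of Lemma 2.2. The regression coupling is no longer monotone, and part (b) of the next lemma bounds the resulting error. Part (a) is essentially the argument in Wei [20, Theorem 3.1]. Both parts use the theorem of Prékopa [13] that marginals of log-concave functions are log-concave.

**Lemma 4.1.** *Let $Y$ be a centered normal vector in $\mathbb R^n$, let $v\in\mathbb R^n$, and let $x_1\ge\cdots\ge x_d>0$. Let $K_1\subseteq\cdots\subseteq K_d$ be compact convex sets with $K_r=-K_r$, and put $K_{d+1}=\mathbb R^n$. Define $D_r=\{Y+x_rv\in K_{r+1}\setminus K_r\}$.*

*(a) For $1\le p\le d$, we have $\sum_{r\le p}P(D_r)\le P\{Y+x_pv\in K_{p+1}\}$.*

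*(b) If $0<\varepsilon\le1/2$ and $P\{Y\notin K_1\}\le\varepsilon$, then*

$$\sum_{r=1}^dP\big(D_r\cap\{Y\notin K_1\}\big)\le\varepsilon\{3.5+3\log(1/\varepsilon)\}.$$

*Proof.* The function $x\mapsto P\{Y+xv\in K_r\}$ is even and log-concave, hence nonincreasing on $[0,\infty)$. For $r\ge2$, therefore,

$$P(D_r)\le P\{Y+x_rv\in K_{r+1}\}-P\{Y+x_{r-1}v\in K_r\}.$$

Adding these inequalities to $P(D_1)\le P\{Y+x_1v\in K_2\}$ proves (a).

For (b), define

$$H_r(x)=P\{Y+yv\in K_r\text{ for some }y\ge x\},\qquad x\in\mathbb R.$$

This is nonincreasing in $x$ and nondecreasing in $r$. It is log-concave in $x$, because the defining set is convex in $(x,Y)$.

Let $p\le d$ be the largest index with $H_{p+1}(x_p)\le\varepsilon$, or let $p=0$ if there is none. Since $H_{d+1}\equiv1$, we have $p<d$. By (a), the terms with $r\le p$ contribute at most $\varepsilon$. Put $x_*=x_{p+1}$, so that $H_r(x_*)>\varepsilon$ for $r\ge p+2$.

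Let $C_r=\{Y+x_{r-1}v\in K_r,\ Y+x_rv\notin K_r\}$. Writing each $I(D_r)$ as a difference of two indicators and regrouping gives

$$\sum_{r>p}I(D_r)\le1+\sum_{r=p+2}^dI(C_r).$$

The sum in (b) is therefore at most $2\varepsilon+\sum_{r=p+2}^dP(C_r)$.

On $C_r$, the interval $\{y:Y+yv\in K_r\}$ meets $(-\infty,x_{r-1}]$ but not $(-\infty,x_r]$. Since $K_r=-K_r$ and $Y$ is centered, this interval meets $(-\infty,x]$ with probability $H_r(-x)$. With $\psi_r=-\log H_r\ge0$, we obtain

$$P(C_r)\le H_r(-x_{r-1})-H_r(-x_r)\le\int_{x_r}^{x_{r-1}}\psi_r'(-x)\,dx.$$

For $r\ge p+2$, the function $\psi_r$ is finite, nonnegative and convex on $(-\infty,x_*]$. Moreover,

$$\psi_r(0)\le-\log(1-\varepsilon)\le1.5\varepsilon,\qquad\psi_r(x_*)\le\log(1/\varepsilon)\le1.5/\varepsilon.$$

Comparing $\psi_r'(-x)$ with the slopes of the chords from $-x$ to $0$ and to $x_*$ gives

$$\sum_{r=p+2}^dP(C_r)\le1.5\int_0^{x_*}\min\Big(\frac\varepsilon x,\frac1{\varepsilon x_*}\Big)dx=1.5\varepsilon\{1+2\log(1/\varepsilon)\}.$$

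This proves (b). □

*Proof of Theorem 4.1.* We may assume that $\alpha<1/80$. Write $Z=Q(U)$, where $Q$ is the quantile function of $Z$ and $U$ is uniform and independent of $X$. Put $u_0=4e\alpha$ and $\varepsilon(u)=2e\alpha/u$, so that $\varepsilon(u)\le1/2$ for $u\ge u_0$.

*Step 1: convex smoothing.* Let $L(x)=-\log\{2\bar\Phi(|x|)\}$. This function is even and convex, and $L(X_i)$ is standard exponential. For $1\le r\le d:=1+\lfloor\log_2n\rfloor$, define

$$c_r=a_{\min(2^r,n)},\qquad s_r(u)=L(c_rQ(u))-1,\qquad w_r(u)=2^{1-r}ne^{-s_r(u)}.$$

The function $w_r$ is nonincreasing, and $P\{|T_1|\ge c_r\}\le2^r\alpha/n$. Hence

$$\int_0^1w_r(u)\,du\le2e\alpha,\qquad w_r(u)\le\varepsilon(u).\tag{4.1}$$

From now on $u\ge u_0$. Since $2^{1-r}n\ge1$, (4.1) implies that $s_r(u)>0$.

For $y\in\mathbb R^n$, let

$$F_r(y,u)=\sum_{l=1}^n\{L(y_l)-s_r(u)\}_+,\qquad J(y,u)=\max\{r:F_r(y,u)>2^{r-1}\},$$

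with $J=0$ if the set is empty. The function $F_r$ is even and convex in $y$, nondecreasing in $r$, and nonincreasing in $u$. The sets $K_r(u)=\{y:J(y,u)<r\}$ are as in Lemma 4.1.

If $2^{r-1}\le R<2^r$, then almost surely at least $2^{r-1}$ of the $|X_l|$'s strictly exceed $c_rZ$. Thus $R\ge1$ and $U\ge u_0$ imply $J(X,U)\ge1$ almost surely.

*Step 2: a fixed value of $U$.* Let $\rho^i$ be the $i$th column of $\Sigma$. The vector $Y^i=X-X_i\rho^i$ is independent of $X_i$. Let $G$ be an independent variable with density $te^{-t}$ on $(0,\infty)$. Define $x_r(u)>0$ and $X^{i,r}(u)$ by

$$L(x_r(u))=s_r(u)+G,\qquad X^{i,r}(u)=Y^i+x_r(u)\rho^i.$$

For every Borel set $A$ with $A=-A$, integration against the exponential density gives

$$E\big[\{L(X_i)-s_r(u)\}_+\,I(X\in A)\big]=e^{-s_r(u)}P\{X^{i,r}(u)\in A\}.\tag{4.2}$$

Now use $I(J=r)\le2^{1-r}F_r\,I(J=r)$, then (4.1) and (4.2), and finally Lemma 4.1(a) conditionally on $G$. We get

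$$P\{X\notin K_1(u)\}\le\frac1n\sum_{i}\sum_rw_r(u)\,P\{J(X^{i,r}(u),u)=r\}\le\varepsilon(u).$$

Since $P\{Y^i+x\rho^i\in K_1(u)\}$ is largest at $x=0$, it follows that

$$P\{Y^i\notin K_1(u)\}\le\varepsilon(u).\tag{4.3}$$

*Step 3: decomposition of the size.* Let $A_{i,r}(u)$ be the set of $y$ such that $J(y,u)=r$ and

$$\sum_{l:\,|y_l|\le|y_i|}\{L(y_l)-s_r(u)\}_+>2^{r-2}.\tag{4.4}$$

The indices $i$ that fail (4.4) together contribute at most $2^{r-2}$ to $F_r(y,u)$. To see this, consider one of them with the largest $|y_i|$. If $J(y,u)=r$, the remaining indices therefore contribute more than $2^{r-2}$. By (4.2),

$$P\{R\ge1\}\le u_0+\frac2n\sum_i\sum_r\int_{u_0}^1w_r(u)\,P\{X^{i,r}(u)\in A_{i,r}(u)\}\,du.\tag{4.5}$$

Fix $i$ and write $Y=Y^i$, $\rho=\rho^i$. Split each probability in (4.5) according to whether $Y\in K_1(u)$. By (4.1), (4.3) and Lemma 4.1(b), the part with $Y\notin K_1(u)$ contributes to the sum over $r$ at most

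$$\int_{u_0}^1\varepsilon(u)^2\Big\{3.5+3\log\frac1{\varepsilon(u)}\Big\}du\le2e\alpha\int_0^{1/2}\Big(3.5+3\log\frac1\varepsilon\Big)d\varepsilon<4.3\,(2e\alpha).\tag{4.6}$$

*Step 4: coupling the values of $U$.* By Lemma 2.1, $w_t/w_r$ is nondecreasing for $t>r$. We can therefore construct $U_1\le\cdots\le U_d$, independent of $(Y,G)$, such that $U_r$ has density proportional to $w_r$ on $(u_0,1)$. By (4.1), the part with $Y\in K_1(u)$ contributes at most $2e\alpha\sum_rP(E_r)$, where

$$E_r=\{X^{i,r}(U_r)\in A_{i,r}(U_r),\ Y\in K_1(U_r)\}.$$

We claim that $E_t$ excludes $E_r$ when $t\ge r+2$. Suppose that $E_t$ occurs, and put $x=x_r(U_r)$ and $x'=x_t(U_t)$.

First let $x\ge x'$. The convex function $\tau\mapsto F_t(Y+\tau\rho,U_t)$ is at most $2^{t-1}$ at $0$ and exceeds $2^{t-1}$ at $x'$. It therefore exceeds $2^{t-1}$ at $x$. Since $U_r\le U_t$, we get $J(Y+x\rho,U_r)\ge t$, so $E_r$ fails.

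Next let $x<x'$, and put $\Delta=x'-x$. The $i$th coordinate of $Y+x'\rho$ is $x'$. Consider any $l$ with $y':=|Y_l+x'\rho_l|\le x'$. Then $y:=|Y_l+x\rho_l|\ge(y'-\Delta)_+$. As $\tau\mapsto L(\tau_+)$ is nondecreasing and convex,

$$L(y')-L(y)\le L(x')-L(x)=s_t(U_t)-s_r(U_r).$$

Thus $L(y)-s_r(U_r)\ge L(y')-s_t(U_t)$. Summing positive parts over these $l$ and using (4.4) at level $t$, we find

$$F_{r+1}(Y+x\rho,U_r)\ge F_r(Y+x\rho,U_r)>2^{t-2}\ge2^r.$$

Hence $J(Y+x\rho,U_r)\ge r+1$, and again $E_r$ fails. This proves the claim.

At most two of the events $E_r$ can therefore occur together, so $\sum_rP(E_r)\le2$. With (4.5) and (4.6), this gives

$$P\{R\ge1\}\le4e\alpha\,(1+4.3+2)<80\alpha.\qquad\square$$

**Remark 4.1.** Since $T_i\le|T_i|$ and $P\{|T_i|\ge a_j\}=2P\{T_i\ge a_j\}$, the one-sided test has size at most $160\alpha$ under arbitrary correlations. There is also a consequence for the FDR. Suppose that the true null statistics are as in Theorem 4.1, and let $\beta=80|I_0|\alpha/n\in(0,1)$. The FDR-linking theorem of Su [19] then gives $\mathrm{FDR}\le\beta\{1+\log(1/\beta)\}$ for the two-sided Benjamini–Hochberg procedure, whatever the other statistics are.

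## 5. Scale mixtures of MTP$_2$ distributions

We now ask how much remains true when normality is replaced by MTP$_2$.

**Theorem 5.1.** *Let $0<\alpha<1$, and let $Z>0$ be independent of $X$.*

*(i) If $X$ has an MTP$_2$ density with identical marginals, $a_n\ge0$, and (1.2) holds, then*

$$P\{R\ge1\}\le\alpha\{1+\log(1/\alpha)\}.\tag{5.1}$$

*(ii) For every fixed continuous distribution of $Z$, the right side of (5.1) is the supremum of the size of the level $\alpha$ Simes test over all $n$ and all symmetric MTP$_2$ densities of $X$ on $(0,\infty)^n$.*

Thus, even with a chi-distributed denominator, a nominal level of $0.05$ can give a size above $0.199$. The function in (5.1) also appears in Su [19], where it bounds the FDR when the nonnull $p$-values are adversarial. Here all null hypotheses are true.

*Proof.* (i) Write $Z=Q(U)$ as before. The function $u\mapsto P\{X_1\ge a_jQ(u)\}$ is nonincreasing and has integral at most $j\alpha/n$. It is therefore at most $j\alpha/(nu)$. The Simes inequality for $X$, due to Sarkar [14], gives

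$$P\{R\ge1\mid U=u\}\le\min(1,\alpha/u).$$

Integrating over $u$ proves (5.1).

(ii) Fix $0<\beta<\alpha$ and $\beta=v_1<\cdots<v_d<1$. Choose $z_k$ with $P\{Z\le z_k\}=v_k$. Let $\zeta$ be independent of $Z$, with values in $\{1,\dots,d\}$ and $P\{\zeta\ge k\}=\beta/v_k$.

For $0<\eta<1$ and $M>2$, let $g$ spread mass $\eta^k$ uniformly over $[M^k,(1+\eta)M^k]$, for $k=0,\dots,d$. Given $\zeta=m$, let the $X_i$'s be iid with density

$$\kappa_m\,g(x)\,I\{x\le(1+\eta)M^m\}.$$

The normalizing constant $\kappa_m$ lies in $[1-\eta,1]$.

The joint density of $X$ has the form $h(\max_ix_i)\prod_ig(x_i)$ with $h$ nonincreasing. It is symmetric. It is also MTP$_2$, because the largest coordinate of $x\vee y$ is the larger of $\max_ix_i$ and $\max_iy_i$, while that of $x\wedge y$ is at most the smaller.

Put $t_k=M^k/z_k$. Separating the cases in which $X_1$ lies below, in, or above the $k$th interval gives

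$$P\{T_1\ge t_k\}\le P\{Z\le2z_k/M\}+\frac{\beta\eta^k}{v_k}P\{Z\le(1+\eta)z_k\}+\frac{\eta^{k+1}}{1-\eta}.$$

Choosing first $\eta$ small and then $M$ large, we obtain

$$P\{T_1\ge t_k\}<\alpha(1-\eta)\eta^k,\qquad k=1,\dots,d.\tag{5.2}$$

Let $n\to\infty$, with the critical values defined by equality in (1.2), and let $N_k=\#\{i:T_i\ge t_k\}$. On $\{\zeta\ge k,\ Z\le z_k\}$, the strong law gives $\liminf N_k/n\ge(1-\eta)\eta^k$. By (5.2), eventually $P\{T_1\ge t_k\}<N_k\alpha/n$. Then $t_k\ge a_{N_k}$, so $R\ge N_k\ge1$. Consequently,

$$\liminf_{n\to\infty}P\{R\ge1\}\ge P\{Z\le z_\zeta\}=\beta+\beta\sum_{k=2}^d\frac{v_k-v_{k-1}}{v_k}.$$

As the grid fills $[\beta,1]$, the right side tends to $\beta\{1+\log(1/\beta)\}$. Finally, let $\beta\uparrow\alpha$. □

Requiring normal marginals does not restore the inequality, even for $n=2$.

**Example 5.1.** Use the notation of Example 3.1, with $Z$ as in (3.2). With probability $\delta$, let $X_1,X_2$ be independent standard normal variables conditioned to be at least $c$. Otherwise, let them be independent standard normal variables conditioned to be below $c$. This distribution is symmetric and MTP$_2$, and its marginals are $N(0,1)$.

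Take $a_1=c+1$ and $a_2=c$. By (3.3), the smallest $\alpha$ for which (1.2) holds satisfies $\alpha\sim2\delta$. However,

$$P\{R\ge1\}\ge(1-\omega)\delta+\omega\,P\{\max(X_1,X_2)\ge b+b/c\}\sim\{3-\bar\Phi(b)\}\delta.$$

The ratio of this lower bound to $\alpha$ tends to $\{3-\bar\Phi(b)\}/2$, which can be made arbitrarily close to $3/2$.

## 6. Concluding remarks

The validity of the Simes test for $t$ statistics does not depend on the chi distribution of the denominator. It comes from the numerator, whose tails are log-concave and whose regression slopes lie between zero and one. Section 5 shows that positive dependence of the numerator alone is not enough.

The restrictions in Theorem 3.1(i) cannot simply be dropped. Negative correlation can violate (1.3) even for constant $Z$; see Hochberg and Rom [9]. The bound $\alpha\le1/2$ is also needed. Let $X_1,X_2$ be independent standard normal variables, and let $Z$ equal $1/c$ with probability $\alpha$ and $c$ otherwise. For $1/2<\alpha<2/3$, the size of the one-sided test tends, as $c\to\infty$, to

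$$\alpha-\frac\alpha4+\frac{\alpha^2}{4(1-\alpha)}>\alpha.$$

Nor can normal mixtures be replaced by all elliptical distributions. For a uniform angle $\Theta$ and $\alpha<1/3$, the pair $(\cos\Theta,\cos(\Theta-3\pi\alpha/2))$ is elliptical and positively correlated. The one-sided test rejects when $\Theta\in[-\pi\alpha/2,2\pi\alpha]$, which has probability $5\alpha/4$.

Theorem 4.1 identifies the order of the worst-case size. Its constant has not been optimized, and the bound is numerically informative only at small levels. We do not know whether the constant can be reduced to one. That question is open even for constant $Z$ (Zhang [22]), while the corresponding FDR statement with false null hypotheses is known to fail (Dobriban [6]).
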